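# Expected Regret in Deterministic Helper Action MDPs: PSPACE-Completeness and the Size of Near-Optimal Assistants

Claude

*Autonomous unpublished manuscript*

## Abstract

In a helper action MDP (HAMDP), an assistant suggests actions to an agent whose goal is hidden, and is charged for each suggestion that is turned down. For deterministic environments with constant branching factor, Fern, Natarajan, Judah, and Tadepalli (2014) proved that minimizing worst-case regret is NP-complete. They conjectured that minimizing expected regret is in NP as well. We show that it is PSPACE-complete, even with three actions, branching factor two, goal-independent dynamics and a uniform goal distribution. The conjecture therefore holds only if NP = PSPACE.

We then determine how much of the conjecture survives approximation in the same setting. For a goal set $G$ and small fixed $\epsilon$, a policy tree or finite-state controller within a factor $1+\epsilon$ of optimal needs size $|G|^{\Theta(\log(1/\epsilon))}$ in the worst case, up to a factor of the horizon. Coming within one misprediction of optimal needs size $|G|^{\Theta(\log\log|G|)}$. These bounds are unconditional. The approximate decision problem is NP-complete for each fixed $\epsilon>0$. Under the nondeterministic exponential time hypothesis, the exponent of its verification time must grow as $\log(1/\epsilon)$, which matches our upper bound.

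## 1. Introduction

An assistant that does not know its user's goal has to learn it from the user's reactions. Helper action MDPs (Fern & Tadepalli, 2010; Fern et al., 2014) isolate this problem. The assistant suggests an action at each step. The agent takes the suggestion if it suits the goal, and otherwise picks a suitable action itself. A myopic assistant is turned down at most $\log|G|$ times, however long the episode lasts.

This guarantee has a computational consequence. Suppose that the environment is deterministic and that the agent never has more than a constant number $k$ of acceptable actions. For a fixed goal, an episode can then branch only when a suggestion is rejected. A policy with optimal worst-case regret thus has a tree of polynomial size, which serves as an NP certificate. Fern et al. (2014, Section 3.5) conjectured that optimal *expected* regret also has short certificates. The known PSPACE-hardness reductions do not apply, because they need random moves that the assistant cannot prevent. Here the assistant can dictate a move just by suggesting an acceptable action, and it is rewarded for doing so.

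Our first contribution is to show that the problem is PSPACE-complete all the same (Theorem 1). We construct HAMDPs in which an optimal assistant repeatedly makes suggestions that it expects to be rejected, because each one protects a small group of goals from a large loss. The agent's responses to these suggestions supply the random moves.

Our second contribution is a tight bound on the size of near-optimal assistants for deterministic environments and constant $k$. Each further bit of precision in the expected regret costs a polynomial factor in $|G|$. This is always enough for a policy tree (Theorem 2), and it is sometimes necessary even for a randomized finite-state controller (Theorem 3).

Our third contribution extends this bound from policy trees to arbitrary certificates. The conjecture is true at every fixed relative precision (Theorem 4). Under the nondeterministic exponential time hypothesis, guessing a policy tree is the best possible verification method up to a constant in the exponent, and an additive tolerance of one misprediction already takes the problem outside NP (Theorem 5).

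Section 2 gives the model and Section 3 the results. Section 4 discusses earlier work and Section 5 concludes. Two longer proofs appear in the appendices.

## 2. Helper Action MDPs

All HAMDPs in this paper have deterministic environments. Such an HAMDP $M$ has world states $W$, an initial state, actions $A$, goals $G$ with distribution $I_G$, a successor function $T(s,g,a)$, and a horizon $m$. Each state $s$ and goal $g$ have a nonempty set $\Pi(s,g)\subseteq A$ of *acceptable* actions and a distribution $P(s,g)$ on that set. The *branching factor* is $k=\max_{s,g}|\Pi(s,g)|$.

A goal $g\sim I_G$ is drawn once and hidden from the assistant. In each of $m$ steps the assistant *suggests* an action $a$, that is, it executes the helper action for $a$. If $a\in\Pi(s,g)$, the agent takes $a$. Otherwise a *misprediction* occurs and the agent draws its action from $P(s,g)$. The assistant sees all states and actions, and its policy may be randomized and history-dependent. The *regret* of an episode is its number of mispredictions, and $\mathrm{OPT}(M)$ is the least expected regret of any policy.

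The horizon is written in unary, and probabilities are rationals written in binary. We assume $|G|\ge2$. Logarithms have base 2, and $h$ is the binary entropy function. We use two results of Fern et al. (2014).

- **Polynomial space** (their Theorem 2). Deciding whether $\mathrm{OPT}(M)\le r$ is in PSPACE.
- **Myopic bound** (their Theorem 6). From any state, the myopic policy for the uniform goal distribution makes at most $\log|G|$ mispredictions in every episode. This policy is deterministic. In particular, $\mathrm{OPT}(M)\le\log|G|$.

Our lower bounds hold in the following subclass.

**Definition 1.** *An HAMDP is* simple *if it has three actions, its branching factor is at most two, its successor function does not depend on the goal, and every $P(s,g)$ is uniform on $\Pi(s,g)$.*

We consider two representations of policies. The *policy tree* of a deterministic policy has one node for each history of positive probability. A *controller* has a finite set of memory states. Its suggestions and memory updates may use fresh random bits, and may depend on the memory state, the world state, the time and the latest observation. A policy tree is a controller whose memory states are its nodes.

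## 3. Theoretical Analysis

We first show that simple HAMDPs can simulate a game with coin flips. Each lower bound then follows from a suitable choice of game.

### 3.1 Simulating Coin Flips

An assistant cannot be forced to leave a move to chance, so the player in our game may overrule the coins at a price.

**Definition 2.** *An* override game *has Boolean variables $x_1,\dots,x_n$, a set $K$ of $L$ indices called* coins, *and $c$ constraints, each a predicate of $q$ distinct variables. Independent uniform bits $\rho_1,\dots,\rho_n$ are drawn and hidden. For $i=1,\dots,n$, having seen $x_1,\dots,x_{i-1}$, the player either sets $x_i$ or passes. If it passes, then $x_i=\rho_i$. Setting a coin variable is an* override.

Let $J$ be the number of overrides and $u$ the fraction of constraints that $x$ violates. Strategies may be randomized. A strategy is *perfect* if $J=u=0$ with probability one.

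**Lemma 1.** *For every override game and integer $1\le d\le c$, there is a simple HAMDP $M$ with $(2^qc+2L)4^d$ goals and horizon $2n+2d$, together with numbers $R_0\le L+1$ and $\mu\in[2^{-q-9L/d},1]$, such that:*

*(a) Every assistant policy induces a strategy in the game, and the policy's expected regret is at least $R_0+\mu\,\mathbb E[J+du]$.*

*(b) If the game has a perfect strategy, then $\mathrm{OPT}(M)=R_0$.*

*The same holds for a version of $M$ with a uniform distribution on $c4^d/\mu$ goals. For fixed $q$, either version and the number $R_0$ can be computed in time polynomial in $n$ and its number of goals.*

*Proof.* **Goals.** A goal consists of a *type* and a *key* $z\in\{0,1\}^{2d}$. There are two kinds of type.

- A *pattern* is a constraint together with an assignment to its $q$ variables. Each pattern has weight 1.
- Each coin $i$ has two *guards*, $(i,0)$ and $(i,1)$. Each has weight $w_i=\lceil 2Y_i/d\rceil$, where $Y_i$ is the total weight of all patterns and all guards of later coins.

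Since $Y_i\ge c\ge d$, we have $Y_i+2w_i\le(1+6/d)Y_i$. The total weight $Z$ therefore satisfies
$$c\le Z\le 2^qc\,(1+6/d)^L\le c\,2^{q+9L/d}.$$
Put $\mu=c/Z$. The type is drawn in proportion to its weight, and the key is uniform and independent of the type. The weights are integers, so duplicating goals gives an equivalent HAMDP with a uniform distribution on $Z4^d$ goals.

**Dynamics.** The actions are $0$, $1$ and $\mathsf e$ (exit). The states are listed below, for $1\le i\le n$, $a\in\{0,1\}$ and $1\le j\le2d$. The initial state is $s_1$, and we write $s_{n+1}=p_1$ and $p_{2d+1}=\bot$.

| State | Successors | Acceptable actions |
|---|---|---|
| $s_i$ | $0\to s_{i,0}$, $\ 1\to s_{i,1}$, $\ \mathsf e\to\bot$ | $\{a,\mathsf e\}$ for guard $(i,a)$; otherwise $\{0,1\}$ |
| $s_{i,a}$ | $0\to s_{i+1}$, $\ 1\to p_1$, $\ \mathsf e\to\bot$ | $\{1\}$ for the guards of $i$; $\{\mathsf e\}$ for patterns assigning $1-a$ to $x_i$; otherwise $\{0\}$ |
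| $p_j$ | always $p_{j+1}$ | $\{0\}$ for patterns that satisfy their constraint; otherwise $\{z_j\}$ |
| $\bot$ | always $\bot$ | $\{0\}$ |

Call $p_1,\dots,p_{2d}$ the *corridor*. An episode that enters it completes it within the horizon. The bit $z_j$ is independent of the type and of everything observed before the agent acts at $p_j$. Hence a guard or a violating pattern that enters the corridor causes at least $d$ mispredictions there, on average over its key.

**The induced strategy.** Run the policy against a *reference agent* that accepts $\{0,1\}$ at every $s_i$ and $\{0\}$ at every $s_{i,a}$. If $\mathsf e$ is suggested at $s_i$, this agent takes $\rho_i$. Let $x_i$ be its action at $s_i$. This defines a strategy in which suggesting $\mathsf e$ means passing.

Let $\mathcal U_i$ consist of the guards of coins after $i$ and the patterns consistent with $x_1,\dots,x_{i-1}$. Let $U_i$ be its weight, and let $E_i$ be the weight of the patterns in $\mathcal U_i$ that contradict $x_i$.

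A constraint with $j$ variables of index less than $i$ contributes exactly $2^{q-j}$ patterns to $\mathcal U_i$. Half of these contradict $x_i$ if the constraint involves $x_i$, and none do otherwise. So $U_i$ and $E_i$ *do not depend on $x$*, and $E_i\le U_i/2$. Define
$$R_0=\frac1Z\Big(\sum_{i\in K}U_i+\sum_{i=1}^nE_i\Big).$$
Since $U_i\le Z$ and $\sum_iE_i\le Z$, we have $R_0\le L+1$.

**Part (a).** Couple the episodes of all goals by giving the policy the same random bits in each, and by using $\rho_i$ whenever the agent chooses between 0 and 1 at $s_i$. Fix all these bits. Every type in $\mathcal U_i$ then reproduces the reference history up to and including the suggestion at $s_{i,x_i}$. The guards of $i$ reproduce it up to and including the suggestion at $s_i$. We count four sources of mispredictions, weighted by type and averaged over keys.

1. At a coin $i$ that is not overridden, all of $\mathcal U_i$ rejects $\mathsf e$. The cost is $U_i$.
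2. At a coin $i$ that is overridden with value $a$, guard $(i,a)$ accepts and then enters the corridor. The cost is at least $w_id\ge2Y_i\ge U_i+c$.
3. At $s_{i,x_i}$, types of weight $E_i$ accept only $\mathsf e$, and types of weight $U_i-E_i\ge E_i$ accept only 0. They all receive the same suggestion, so the cost is at least $E_i$.
4. For each violated constraint, the pattern that agrees with $x$ enters the corridor. The total cost is at least $cu\cdot d$.

No misprediction is counted twice. The sum is at least $ZR_0+c(J+du)$. Dividing by $Z$ and taking expectations proves (a).

**Part (b).** We may assume that the perfect strategy never passes outside $K$, since it can set such a variable to a random bit itself. Suggest $\mathsf e$ at $s_i$ for $i\in K$, the strategy's bit at every other $s_i$, and 0 in all remaining states. Each guard exits at its own coin. Only satisfying patterns reach the corridor, where they accept every suggestion. The only costs are those of items 1 and 3, and they total exactly $ZR_0$. By (a), this policy is optimal. □

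A guard needs only an $O(1/d)$ share of the remaining weight, because neglecting it costs $d$ mispredictions. So $d$ coin flips reduce $\mu$ by only a constant factor, and $d$ can be of order $\log|G|$. This is the source of the exponents below.

### 3.2 Complexity of Minimizing Expected Regret

With many coins the guard weights become exponentially large, and duplicating goals is no longer efficient. The following lemma, proved in Appendix A, removes the weights in another way.

**Lemma 2.** *Given a simple HAMDP $M$ with horizon at least 84, one can compute in polynomial time a simple HAMDP $M'$ with a uniform goal distribution, and rationals $\alpha$ and $\beta>0$, such that $\mathrm{OPT}(M')=\alpha+\beta\,\mathrm{OPT}(M)$.*

**Theorem 1.** *Deciding whether $\mathrm{OPT}(M)\le r$ is PSPACE-complete for simple HAMDPs with a uniform goal distribution.*

*Proof.* Membership was noted in Section 2. For hardness, take a quantified Boolean formula in prenex conjunctive normal form, with three distinct variables per clause. Deciding its truth is PSPACE-complete (Stockmeyer & Meyer, 1973). Pad it to at least 42 variables. Regard the universal variables as coins and the clauses as constraints. The formula is true exactly when this game has a perfect strategy.

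Apply Lemma 1 with $d=1$, without duplicating goals. If the formula is true, then $\mathrm{OPT}(M)=R_0$. If it is false, the strategy induced by an optimal policy has $\mathbb E[J+u]>0$, so $\mathrm{OPT}(M)>R_0$. Now apply Lemma 2 and take $r=\alpha+\beta R_0$. □

Unless NP = PSPACE, neither the number of actions nor the branching factor can be reduced. With two actions, or with branching factor one, a rejected suggestion leaves the agent only one choice. Each goal then has a single trajectory under a deterministic policy, so policy trees have polynomial size and the problem is in NP.

### 3.3 The Size of Near-Optimal Policies

A policy with optimal expected regret may make far more than $\log|G|$ mispredictions in some episodes. The myopic bound does, however, make such episodes rare.

**Theorem 2.** *Consider an HAMDP with a deterministic environment and branching factor $k$, and let $\lambda=\lceil\log|G|\rceil$. For every integer $b\ge1$, some deterministic policy has expected regret at most $(1+2^{-b})\mathrm{OPT}$, worst-case regret at most $(2b+1)\lambda$, and a policy tree with at most $(m+1)|G|k^{(2b+1)\lambda}$ nodes.*

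*Proof.* Backward induction gives a deterministic policy that is optimal after every history of positive probability. Let $X$ be its regret. After any such history its expected remaining regret is at most $\lambda$, since it could switch to the myopic policy. By Markov's inequality, the conditional probability of $2\lambda$ further mispredictions is at most $1/2$. Also $\Pr[X\ge2\lambda]\le\mathrm{OPT}/(2\lambda)$. Hence
$$\Pr[X\ge2b\lambda]\le2^{-b}\,\mathrm{OPT}/\lambda .$$

Follow this policy until $2b\lambda$ mispredictions have occurred, and then switch to the myopic policy. At most $\lambda$ mispredictions follow the switch, which gives both regret bounds.

For a fixed goal, the episode branches only at mispredictions, and then in at most $k$ ways. Each goal thus reaches at most $k^{(2b+1)\lambda}$ leaves, and each path to a leaf has $m+1$ nodes. □

Both the worst-case regret and the exponent of the size are optimal up to constant factors.

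**Theorem 3.** *For all integers $B\ge1$ and $d\ge20B$, there is a simple HAMDP with a uniform goal distribution and $4^d\le|G|\le8^d$ that has the following property. Every policy with expected regret at most*
$$\mathrm{OPT}+2^{-9B-8}\log|G|$$
*has worst-case regret at least $0.3B\log|G|$, and every controller implementing such a policy has at least $|G|^{B/6}$ memory states.*

*Proof.* Let $L=Bd$. We use a game in which the player must repeat what it has seen. There are $2L$ variables, of which the first $L$ are coins. The constraints are $x_i=x_{L+i}$ for $1\le i\le L$. This game has a perfect strategy.

Take the uniform version of Lemma 1, so that $\mathrm{OPT}=R_0$ and $\mu\ge2^{-9B-2}$. Since $d\ge20B$, both $4Bd$ and $2^{9B}$ are at most $2^{d/2}$. Therefore $4^d\le|G|\le4Bd\,2^{9B}4^d\le8^d$. The permitted excess regret is at most $3\mu d/64$, so the induced strategy satisfies
$$\mathbb E[J+du]\le d/10. \tag{1}$$

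By (1), $J\le L/10$ with positive probability. A pattern that agrees with $x$ rejects the suggestion at every coin that is not overridden. So some episode has at least $0.9L\ge0.3B\log|G|$ mispredictions.

Now suppose that a controller with memory set $Q$ implements the policy. In the reference run, let $\rho=(\rho_1,\dots,\rho_L)$ and $y=(x_{L+1},\dots,x_{2L})$. If $y_i\ne\rho_i$, then coin $i$ was overridden or constraint $i$ is violated. Writing $\delta_i=\Pr[y_i\ne\rho_i]$, we obtain from (1) that
$$\sum_i\delta_i\le\mathbb E[J+Lu]\le B\,\mathbb E[J+du]\le L/10 .$$

Every reference run reaches $s_{L+1}$ at the same time. Given the updated memory state at that point, $y$ is independent of $\rho$. The data processing inequality, independence of the $\rho_i$, Fano's inequality and concavity of $h$ give
$$\log|Q|\ \ge\ I(\rho;y)\ \ge\ \sum_i\big(1-h(\delta_i)\big)\ \ge\ L\big(1-h(1/10)\big)\ \ge\ L/2 .$$
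Thus $|Q|\ge2^{Bd/2}\ge|G|^{B/6}$. □

**Corollary 1.** *For deterministic environments with constant branching factor $k\ge2$, the following sizes are sufficient up to a factor $m+1$, and are necessary on arbitrarily large instances. This holds for both policy trees and controllers.*

*(a) Size $|G|^{\Theta(\log(1/\epsilon))}$ for expected regret $(1+\epsilon)\mathrm{OPT}$, for each fixed $0<\epsilon\le2^{-17}$.*

*(b) Size $|G|^{\Theta(\log\log|G|)}$ for expected regret $\mathrm{OPT}+1$.*

*Proof.* Recall that $\mathrm{OPT}\le\log|G|$. For (a), take $b=\lceil\log(1/\epsilon)\rceil$ in Theorem 2 and $B=\lfloor(\log(1/\epsilon)-8)/9\rfloor$ in Theorem 3. For (b), take $b=\lceil\log\lambda\rceil+1$ in Theorem 2 and $d=2^{9B+7}$ in Theorem 3. The tolerance in Theorem 3 is then at least 1, and $B=\Theta(\log\log|G|)$. □

### 3.4 Certifying Approximate Regret

Let $\mathrm{GAP}(\epsilon)$ be the following promise problem. Given $(M,r)$, accept if $\mathrm{OPT}(M)\le r$ and reject if $\mathrm{OPT}(M)>(1+\epsilon)r$. Let $N$ be the input length.

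**Theorem 4.** *For deterministic environments with constant branching factor $k\ge2$, the problem $\mathrm{GAP}(\epsilon)$ is NP-complete for every fixed $\epsilon>0$. For $\epsilon\le1/2$, it can be solved in nondeterministic time $N^{O(\log(1/\epsilon))}$.*

*Proof.* Take the least $b\ge1$ with $2^{-b}\le\epsilon$. Guess a policy tree of the size given by Theorem 2, compute its expected regret exactly, and accept if this is at most $(1+2^{-b})r$.

For hardness, the PCP theorem (Arora et al., 1998) gives a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the $c$ clauses. Apply Lemma 1 with no coins, $q=3$ and $d=\lceil\log c\rceil$. In the first case $\mathrm{OPT}\le1$. In the second, $\mathrm{OPT}\ge\gamma d/8$, which exceeds $1+\epsilon$ for large $c$. □

Theorem 3 leaves open whether some other kind of certificate is much cheaper than a policy tree. We exclude this under the *nondeterministic exponential time hypothesis* (NETH), the 3-CNF analogue of a hypothesis of Carmosino et al. (2016). It states that, for some $\delta>0$, the unsatisfiable 3-CNF formulas on $v$ variables cannot be recognized in nondeterministic time $O(2^{\delta v})$.

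**Theorem 5.** *Assume NETH. The following hold even for simple HAMDPs with a uniform goal distribution.*

*(a) There is a constant $\kappa>0$ such that, for every sufficiently small fixed $\epsilon>0$, $\mathrm{GAP}(\epsilon)$ cannot be solved in nondeterministic time $O(N^{\kappa\log(1/\epsilon)})$.*

*(b) No nondeterministic polynomial-time algorithm accepts whenever $\mathrm{OPT}(M)\le r$ and rejects whenever $\mathrm{OPT}(M)>r+1$.*

Appendix B gives the proof. There the assistant plays the prover in a $B$-round interactive proof of unsatisfiability, and the agent's responses to rejected suggestions form the verifier's challenges. The HAMDP has size $2^{O(v/B)}$, and each round costs only a constant factor in precision.

## 4. Discussion and Related Work

The closest results are those of Fern and Tadepalli (2010) and Fern et al. (2014). They prove PSPACE-completeness for HAMDPs with stochastic dynamics. They also prove it for deterministic hidden-goal MDPs, where the agent may randomize whatever the assistant does. For our setting, Fern et al. (2014) state NP-hardness and conjecture membership in NP. After their Theorem 2 they describe stochastic dynamics as essential to PSPACE-hardness of HAMDPs. Theorem 1 shows that this is not so for expected regret. The leaf count in our Theorem 2 is taken from their Appendix C, and their myopic bound is a relative of the halving algorithm (Littlestone, 1988).

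Hiding a clause from the decision maker goes back to Papadimitriou and Tsitsiklis (1987), and replacing universal quantifiers by random moves goes back to Papadimitriou (1985). Lemma 1 adds two things. The guards make randomization worth its price. The use of all $2^q$ patterns of each constraint makes the total price independent of the assignment chosen.

Planning with hidden state is also hard to approximate in more general models (Lusena, Goldsmith, & Mundhenk, 2001). Bordais and Raskin (2026) study approximation for multiple-environment MDPs with a prior. Brice et al. (2026) prove that both exact and approximate finite-horizon planning are PSPACE-complete for multi-environment POMDPs. Those models have stochastic transitions, so their lower bounds do not carry over to our setting. Ananthakrishnan et al. (2026) prove a $1-1/e$ approximation threshold for repeated assistance games, in which the human's policy is optimized as well. Pour, Mansouri, and Ben-David (2026) characterize mistake bounds for online learning with multiple correct answers. One of their feedback models resembles that of an HAMDP, but they do not address computational complexity.

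Appendix B uses the sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992), with many Boolean variables packed into one field element as in Babai, Fortnow, Levin, and Szegedy (1991) and Williams (2016). Making the outcome of a game locally checkable follows Condon, Feigenbaum, Lund, and Shor (1997) and Drucker (2011). Our use of these tools must also tolerate a prover who overrides some of the verifier's coins.

## 5. Summary and Future Work

In deterministic HAMDPs with constant branching factor at least two, minimizing expected regret is PSPACE-complete, while every fixed relative approximation has polynomial certificates. The exponent $\log(1/\epsilon)$ is optimal for policy trees and controllers unconditionally, and for arbitrary certificates under NETH.

We have not optimized any constants, and the leading constant in the exponent remains open. Our constructions also choose the acceptable sets freely, as the model allows. It would be useful to know whether the problem stays hard when the acceptable actions must be those on shortest paths to a destination in one common graph.

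## Appendix A. Proof of Lemma 2

We attach a preamble to $M$ that turns a uniform distribution into $I_G$ along one history. Every other history ends without entering $M$.

First clear the denominators of $I_G$, and split each goal into identical copies according to the binary expansion of its weight. This preserves $\mathrm{OPT}$. We obtain $n_0$ *original* goals with probabilities proportional to $2^{-a_g}$, for integers $0\le a_g\le\tau/2$. Here $\tau\ge2$ is even, and both $n_0$ and $\tau$ are polynomial in the input length. Let $w$ be the least integer with $2^w\ge\tau+mn_0$.

**Goals.** For each stage $j=1,\dots,\tau$, add $\nu=2^{85}$ guards $(j,a,z)$, where $a\in\{0,1\}$ and $z\in\{0,1\}^{84}$. Give the original goals and the guards the exponents
$$f(g)=\tau/2+a_g,\qquad f(j,a,z)=\lfloor j/2\rfloor-w.$$
Replace each goal with exponent $f<0$ by $2^{-f}$ copies. The resulting set $G'$ has at most $n_0+\nu\tau2^w$ elements, which is polynomial. Give it the uniform distribution.

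**Dynamics.** The new initial state is $s'_1$, and $s'_{\tau+1}$ denotes the initial state of $M$. The horizon is $2\tau+m$.

- At $s'_j$, action $a\in\{0,1\}$ leads to $s'_{j,a}$, and $\mathsf e$ leads to a new sink. Guard $(j,a,z)$ accepts $\{a,\mathsf e\}$. Any other goal accepts $\{0,1\}$ if its exponent is at least $j$, and $\{0\}$ otherwise.
- At $s'_{j,a}$, the guards of stage $j$ accept $\{1\}$ and all other goals accept $\{0\}$. Action 1 enters a new corridor. Action 0 leads to $s'_{j+1}$ if $a=0$, and to the sink if $a=1$. Action $\mathsf e$ leads to the sink.
- The corridor has 84 states and ends in the sink. In its $i$th state, guard $(j,a,z)$ accepts only $z_i$.

All unspecified acceptable sets are $\{0\}$.

**Masses.** Call a history in the preamble *main* if every suggestion at a state $s'_j$ was $\mathsf e$ and every agent action was 0. The *mass* of a goal at a history is the probability of that history's agent actions under that goal, given the suggestions, summed over the goal's copies. We weight costs by mass, so the total cost is $|G'|$ times the expected regret.

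At a main history ending in $s'_i$, the guards of earlier stages have mass zero. Every other goal has mass $2^{-\min(f,\,i-1)}$, where $f$ is its exponent. In particular, the guards of stage $i$ have total mass
$$D_i=\nu2^{w-\lfloor i/2\rfloor}.$$
Note that $\sum_{l\ge i}D_l\le4D_i$. For $1\le i\le\tau$, both $i-1$ and $\tau/2$ are at least $\lfloor i/2\rfloor$. So the total mass $V_i$ at $s'_i$ satisfies
$$V_i\le\sum_{l\ge i}D_l+(\nu\tau+n_0)2^{-\lfloor i/2\rfloor}\le5D_i .$$
On entry to $M$, only the original goals remain. Their masses $2^{-f(g)}$ are proportional to their probabilities in $M$, and have total $V\le n_02^{-\tau/2}$.

**Optimal play.** The *standard* policy suggests $\mathsf e$ at each $s'_j$, suggests 0 at the other new states, and plays optimally in $M$. It incurs no further cost after the agent leaves the main history in the preamble. Its cost from stage $j$ onward is
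$$\sum_{i=j}^{\tau}(V_i-D_i)+V\cdot\mathrm{OPT}(M)\ \le\ 20D_j+mn_02^{-\tau/2}\ \le\ 21D_j. \tag{2}$$

Take a deterministic optimal policy for $M'$ and follow its main history. Suppose that it first suggests some $a\ne\mathsf e$ at stage $j$. Guards of mass $D_j/2$ accept and then enter the corridor, which they complete because $m\ge84$. Their keys are still uniformly distributed, so this costs at least $42\cdot D_j/2=21D_j$. By (2), switching to the standard policy at stage $j$ is no worse.

Some optimal policy therefore suggests $\mathsf e$ at every stage of its main history. Its cost is at least $\sum_{i=1}^\tau(V_i-D_i)+V\cdot\mathrm{OPT}(M)$, and the standard policy attains this value. The lemma follows with $\alpha=\sum_i(V_i-D_i)/|G'|$ and $\beta=V/|G'|$. □

## Appendix B. Proof of Theorem 5

We use two published tools.

- **Codes** (Justesen, 1972). For some constant $\delta_0\in(0,1]$ and every message length, there is a binary linear code of linear length and relative distance at least $\delta_0$. Its generator matrix can be computed in polynomial time.
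- **Assignment testers** (Dinur, 2007). There are constants $q$ and $\gamma\in(0,1]$ and a polynomial-time algorithm with the following property. It converts a Boolean circuit into a list of constraints, each on at most $q$ bits of the circuit's input $w$ and of an auxiliary string. If the circuit accepts $w$, some auxiliary string satisfies every constraint. If $w$ differs from every accepted input in at least a fraction $\theta$ of its positions, every auxiliary string violates at least a fraction $\gamma\theta$ of the constraints.

Fix an integer $B\ge1$. Let $\varphi$ be a 3-CNF formula with $v=Bt$ variables, padding if necessary, and at most $8v^3$ clauses. Throughout, $v$ is large in terms of $B$, and the constants in $O(\cdot)$ do not depend on $B$. Put
$$d=4t,\qquad L=Bd,\qquad\Delta=24v^32^t,\qquad\eta=\frac1{64B^2}.$$
Let $\mathbb F$ be a field of prime order between $2^{5v}$ and $2^{5v+1}$. A nondeterministic algorithm can guess such a prime and verify it in polynomial time.

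**Step 1: The sum-check protocol.** Split the variables into $B$ groups of size $t$, and let $H=\{0,\dots,2^t-1\}\subset\mathbb F$. Let $\beta_j$ be the polynomial of degree less than $2^t$ that maps each element of $H$ to its $j$th bit. Replace the $j$th variable of group $i$ by $\beta_j(X_i)$, and its negation by $1-\beta_j(X_i)$. Replace each clause $l_1\vee l_2\vee l_3$ by $1-\prod_j(1-l_j)$, and multiply the clauses.

The resulting polynomial $F(X_1,\dots,X_B)$ has degree at most $\Delta$ in each variable and can be evaluated in time $2^{O(t)}$. Its sum over $H^B$ counts the satisfying assignments. Since $|\mathbb F|>2^v$, this sum is zero exactly when $\varphi$ is unsatisfiable.

A *transcript* consists of univariate polynomials $f_1,\dots,f_B$ of degree at most $\Delta$ and challenges $r_1,\dots,r_B\in\{0,\dots,2^d-1\}$. It is *accepting* if
$$\sum_{a\in H}f_1(a)=0,\qquad\sum_{a\in H}f_{i+1}(a)=f_i(r_i)\ \ (i<B),\qquad f_B(r_B)=F(r_1,\dots,r_B).$$
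Define
$$F_i(X)=\sum_{a\in H^{B-i}}F(r_1,\dots,r_{i-1},X,a).$$
If $\varphi$ is unsatisfiable, the choice $f_i=F_i$ is accepting for all challenges.

If $\varphi$ is satisfiable, an accepting transcript has $f_1\ne F_1$. For the last $i$ with $f_i\ne F_i$, the acceptance conditions give $f_i(r_i)=F_i(r_i)$. Two distinct polynomials of degree at most $\Delta$ agree at no more than $\Delta$ points. So if the challenges are uniform and each $f_i$ depends only on earlier challenges, the acceptance probability is at most $B\Delta/2^d$.

**Step 2: The game.** Encode the coefficient lists of polynomials with the code above. By repeating each codeword $d$ times, assume that its length $\ell=2^{O(t)}$ is a multiple of $d$. The variables of the game are, in order,
$$y_1,\ r_1,\ y_2,\ r_2,\ \dots,\ y_B,\ r_B,\ \text{auxiliary variables}.$$
Each $y_i$ is a block of $\ell$ variables. Each $r_i$ is a block of $d$ coins, and there are no other coins.

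Let $w$ consist of $y_1,\dots,y_B$ followed by $\ell/d$ copies of every coin variable, so that $w$ has length $2B\ell$. A circuit of size $2^{O(t)}$ checks that each $y_i$ encodes a polynomial, that the copies of each coin agree, and that the resulting transcript is accepting.

Apply the assignment tester to this circuit, and identify all copies of a coin with the coin itself. Pad each constraint to exactly $q$ distinct variables, and repeat the list until it has at least $d$ entries. This gives an override game of size $2^{O(t)}$. If $\varphi$ is unsatisfiable, the game has a perfect strategy: write the encodings of the $F_i$, pass at every coin, and finish with a suitable auxiliary string.

**Step 3: Overrides do not help.** Suppose that $\varphi$ is satisfiable, and consider any strategy. Fix its private random bits and the hidden bits at non-coin positions. Let $\sigma\in\{0,1\}^L$ be the hidden bits at the coin positions. Let $f_i$ be the polynomial whose encoding is nearest to $y_i$, with ties broken in a fixed way. Then $f_i$ depends only on the first $i-1$ blocks of $\sigma$.

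Call a play *lucky* if $f_1,\dots,f_B$ form an accepting transcript with some challenge string within Hamming distance $\eta L$ of $\sigma$. For each fixed mask $\xi\in\{0,1\}^L$, the bound of Step 1 applies to the challenges $\sigma\oplus\xi$. Since $h(\eta)\le2\sqrt\eta=1/(4B)$, at most $2^{h(\eta)L}\le2^t$ masks have weight at most $\eta L$. Hence
$$\Pr[\text{lucky}]\le2^tB\Delta/2^d=24Bv^34^{-t}\le1/2 .$$

Consider a play that is not lucky and has $J\le\eta L/2$. Compare its string $w$ with any input accepted by the circuit. There are two cases.

- Some block $i$ of that input encodes a polynomial other than $f_i$. This block differs from $y_i$ in at least $\delta_0\ell/2$ positions, because the encoding of $f_i$ is nearest to $y_i$. The relative distance from $w$ is at least $\delta_0/(4B)$.
- The input encodes $f_1,\dots,f_B$. Its challenge string is then at distance more than $\eta L$ from $\sigma$, and hence more than $\eta L/2$ from the actual coin values. The relative distance from $w$ is at least $\eta/4$.

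In both cases the relative distance is at least $\delta_0\eta/4$, so $u\ge\gamma\delta_0\eta/4$. A play with $J>\eta L/2$ has $J>\eta d/2$. Thus every play that is not lucky has $J+du\ge\gamma\delta_0\eta d/4$, and
$$\mathbb E[J+du]\ge\frac{\gamma\delta_0\,d}{512B^2}. \tag{3}$$

**Step 4: The HAMDP.** Apply the uniform version of Lemma 1. We have $\mu\ge2^{-q-9B}$ and $4^d\le|G|\le2^{O(t)}$, so $\log|G|=\Theta(d)$. By (3), there is an absolute constant $C$ such that $(M,R_0)$ has length at most $2^{Cv/B}$, is constructed within that time, and satisfies
$$\begin{aligned}\varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}(M)=R_0,\\ \varphi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}(M)>R_0+2^{-CB}\log|G|.\end{aligned} \tag{4}$$

For part (a), let $\delta$ be the constant in NETH and put $\kappa=\delta/(4C^2)$. Take $B=\lfloor\log(1/\epsilon)/C\rfloor$, with $\epsilon$ small enough that $B\ge\max(1,2C/\delta)$. Since $R_0\le\mathrm{OPT}(M)\le\log|G|$ and $\epsilon\le2^{-CB}$, statement (4) is a reduction to $\mathrm{GAP}(\epsilon)$. Also $\log(1/\epsilon)\le2CB$, so
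$$N^{\kappa\log(1/\epsilon)}\le2^{2\kappa C^2v}=2^{\delta v/2}.$$
The construction itself takes time at most $2^{\delta v/2}$. An algorithm as in (a) would therefore contradict NETH.

For part (b), fix any $B$. The gap in (4) exceeds 1 once $v$ is large. An algorithm running in nondeterministic time $O(N^a)$, with $a\ge1$, would then recognize unsatisfiable formulas in nondeterministic time $O(2^{aCv/B})$. Choosing $B>aC/\delta$ contradicts NETH. □
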